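# A short proof of asymptotic normality for the Zernike estimate of a symmetry axis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the limit theorem of Bissantz, Holzmann and Pawlak for estimating the reflection axis of an image on the unit disc from noisy data on a grid of width $\Delta$. A deterministic lemma shows that the error in the angle is, up to a quadratic remainder, a single linear functional of the error in the reconstructed image. The rate $\Delta$ for images of bounded variation then follows without a preliminary consistency argument. Asymptotic normality for Lipschitz images follows from the one-dimensional central limit theorem. The discretization bias, including that from the boundary of the disc, is handled by the Riemann–Lebesgue lemma, so no estimate from the circle problem is needed. The noise is only required to have finite variance.

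**Key words and phrases.** Reflection symmetry, Zernike polynomials, minimum distance estimation, asymptotic normality, Riemann sums.

## 1. Introduction

Locating an axis of symmetry is a basic task in image analysis. When the image $f$ is unknown and is recorded with noise, the task is a semiparametric estimation problem, with the angle $\beta^*$ of the axis as the parameter of interest. Tests for the presence of symmetry in this setting were developed by Bissantz, Holzmann and Pawlak (2009). In a second paper [Bissantz, Holzmann and Pawlak (2010a), called BHP below] these authors estimated $\beta^*$ by making a truncated Zernike series as close as possible to its mirror image, and used the estimate to calibrate a confocal microscope. Their main result is that the error is $O_P(\Delta)$ if $f$ has bounded variation, and asymptotically normal if $f$ is Lipschitz continuous (BHP, Theorems 3 and 4).

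The route described in BHP has several stages. The contrast function is written in terms of the moduli and phases of the Zernike moments, and the axis is identified through a greatest common divisor of frequencies. Uniform convergence of the contrast gives consistency, after which the rate and the limit law are derived. For the error caused by pixels at the edge of the disc, BHP refer to Pawlak and Liao (2002) and to the lattice point problem for the circle. The details are in a supplement [Bissantz, Holzmann and Pawlak (2010b)]. We have not had access to it, so our comparison rests on the account in the article. We know of no other proof.

In this paper we derive the same theorems from two lemmas, both proved in full. The first is deterministic. If a polynomial $g$ with exactly one axis is perturbed by $\xi$, then the best-fitting axis turns through the angle
$$
-\frac{\langle \xi,h\rangle}{\|h\|^2}+O(\|\xi\|^2),\qquad h=\frac{\partial g}{\partial\theta}.
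$$
This holds for perturbations of every size, which is why consistency need not be established first. Phases of moments and joint limit laws do not appear. The second lemma says that Riemann sums of a Lipschitz function over the disc have error $o(\Delta)$. It treats interior and boundary pixels together.

The ingredients have classical origins. The interpretation of the empirical contrast as a squared distance is Remark 1 of BHP. Obtaining a rate from the triangle inequality is a standard device in minimum distance estimation; cf. Wolfowitz (1957) and Pollard (1980). In the second lemma, the Fourier expansion in the shift of the grid is due to Kendall (1948). The comparison with slightly smaller and larger discs is a qualitative form of the smoothing argument of Hlawka (1950). Both are explained in Brandolini and Travaglini (2019), as is the integration over chords that we use. Our contribution is to combine these ideas into a short proof.

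Section 2 recalls the Zernike basis and the model for the data. Section 3 defines the estimate and states the theorems, and Section 4 concludes. All proofs are in the Appendix.

## 2. The Zernike basis and the observed image

### 2.1. Polynomial approximation

Let $D$ be the closed unit disc, with polar coordinates $(\rho,\theta)$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(D)$. The Zernike polynomials $V_{pq}=R_{pq}(\rho)e^{iq\theta}$ are indexed by integers with $|q|\le p$ and $p-|q|$ even, and all sums over $(p,q)$ are restricted to such pairs. We use only their standard properties [cf. Bhatia and Wolf (1954)]:

- The radial parts $R_{pq}=R_{p,-q}$ are real.
- The $V_{pq}$ are orthogonal, with $\|V_{pq}\|^2=n_p=\pi/(p+1)$.
- The $V_{pq}$ with $p\le N$ span the polynomials in $(x,y)$ of total degree at most $N$.

Let $\mathcal P_N$ be the space of real polynomials of degree at most $N$. A real image $f\in L_2(D)$ has Zernike moments $A_{pq}(f)=\int_D f\,\overline{V_{pq}}$. Its orthogonal projection onto $\mathcal P_N$ is
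$$
f_N=\sum_{p=0}^N n_p^{-1}\sum_{q=-p}^p A_{pq}(f)V_{pq},
$$
and $f_N\to f$ in $L_2(D)$.

### 2.2. Reconstruction from grid data

A symmetric square grid of width $\Delta$ has the form $\Delta(\mathbb Z^2+v)$, where $v$ is $(0,0)$ or $(\frac12,\frac12)$. Each grid point $z$ is the center of a closed square pixel $\Pi_z$ of side $\Delta$. At the grid points in $D$ we observe
$$
Z_z=f(z)+\epsilon_z .
$$
The $\epsilon_z$ are i.i.d. with a fixed law of mean zero and variance $\sigma^2<\infty$. BHP also assume a fourth moment, which we do not need.

For a polynomial $\phi$, let $\phi_z$ denote either the value $\phi(z)$ or the mean of $\phi$ over $\Pi_z$, with the same choice throughout. These are the two weighting schemes of BHP. The linear Taylor term has mean zero over a pixel, so in both cases
$$
\phi_z=\phi(z)+O(\Delta^2)\quad\text{uniformly in } z\in D. \tag{1}
$$
The empirical moments and the reconstructed image are
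$$
\hat A_{pq}=\Delta^2\sum_{z\in D}(\overline{V_{pq}})_z\,Z_z,
\qquad
\hat f=\sum_{p=0}^N n_p^{-1}\sum_{q=-p}^p\hat A_{pq}V_{pq}.
$$
Since $\hat A_{p,-q}$ is the conjugate of $\hat A_{pq}$, we have $\hat f\in\mathcal P_N$. Since $\int_D\hat f\,\overline{V_{pq}}=\hat A_{pq}$ for $p\le N$, linearity gives
$$
\langle\hat f,\phi\rangle=\Delta^2\sum_{z\in D}\phi_zZ_z,\qquad\phi\in\mathcal P_N. \tag{2}
$$

There are several notions of bounded variation in two variables, and the article of BHP does not single one out. We say that $f$ has *bounded variation* if it is bounded and
$$
\sum_{\Pi_z\subset D}\operatorname{osc}(f,\Pi_z)=O(\Delta^{-1}), \tag{3}
$$
where $\operatorname{osc}$ is the supremum minus the infimum. This is the condition of Pierpont and Hahn, applied to our grids; cf. Clarkson and Adams (1933). It holds for Lipschitz functions. Remark 2 relates it to other definitions.

## 3. Axis estimation

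Reflection in the line at angle $\beta$ acts on functions by $(\tau_\beta u)(\rho,\theta)=u(\rho,2\beta-\theta)$, and depends only on $\beta$ modulo $\pi$. The operator $\tau_\beta$ is an isometric involution of $L_2(D)$, hence self-adjoint. It preserves $\mathcal P_N$ and therefore commutes with the projection $f\mapsto f_N$.

For $u\in\mathcal P_N$ write $u'=\partial u/\partial\theta=xu_y-yu_x$, which again lies in $\mathcal P_N$. By the chain rule,
$$
(\tau_\beta u)'=-\tau_\beta u',\qquad \frac{d}{d\beta}\tau_\beta u=2\tau_\beta u'. \tag{4}
$$
Consequently,
$$
\frac{d}{d\beta}\|u-\tau_\beta u\|^2=-4\langle u-\tau_\beta u,\tau_\beta u'\rangle=4\langle u-\tau_\beta u,u'\rangle. \tag{5}
$$

**Assumption 1.** There is exactly one $\beta^*\in[0,\pi)$ with $\tau_{\beta^*}f=f$ in $L_2(D)$.

### 3.1. Contrast functions

Because $\tau_\beta V_{pq}=e^{2iq\beta}V_{p,-q}$, the empirical contrast of BHP is
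$$
\hat M_N(\beta)=\sum_{p=0}^N n_p^{-1}\sum_{q=-p}^p\bigl|\hat A_{pq}-e^{-2iq\beta}\hat A_{p,-q}\bigr|^2=\|\hat f-\tau_\beta\hat f\|^2 .
$$
Replacing $\hat A_{pq}$ by $A_{pq}(f)$ gives $M_N(\beta,f)=\|f_N-\tau_\beta f_N\|^2$. Both contrasts are trigonometric polynomials in $\beta$.

**Theorem 1** (BHP, Theorem 1). *Under Assumption 1, for all large $N$ the only zero of $M_N(\cdot,f)$ in $[0,\pi)$ is $\beta^*$.*

From now on $N$ is any fixed integer with this property, as in BHP, and we put $h=f_N'$. By (4), $\tau_{\beta^*}h=-h$. Differentiating (5) once more in $\beta$, and using $\partial V_{pq}/\partial\theta=iqV_{pq}$, we obtain
$$
M_N''(\beta^*,f)=-8\langle\tau_{\beta^*}h,h\rangle=8\|h\|^2=16\sum_{p=0}^Nn_p^{-1}\sum_{q=0}^p q^2|A_{pq}(f)|^2. \tag{6}
$$
This quantity is positive, since $h=0$ would make $f_N$ radial and every $\beta$ a zero of $M_N$.

### 3.2. Rate and limit law

Let $\hat\beta$ be any measurable choice of a minimizer of $\hat M_N$ in $[0,\pi)$. The difference $\hat\beta-\beta^*$ is reduced modulo $\pi$ to $[-\pi/2,\pi/2)$.

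**Theorem 2** (cf. BHP, Theorem 3). *Let $f$ satisfy Assumption 1 and have bounded variation. Then $E(\hat\beta-\beta^*)^2=O(\Delta^2)$ as $\Delta\to0$. In particular, $\hat\beta-\beta^*=O_P(\Delta)$.*

For Lipschitz images the bias is of smaller order than the noise, and we get the main result.

**Theorem 3** (BHP, Theorem 4). *Let $f$ satisfy Assumption 1 and be Lipschitz continuous on $D$. Then, as $\Delta\to0$,*
$$
\Delta^{-1}(\hat\beta-\beta^*)\xrightarrow{\ \mathcal L\ }\mathcal N\Bigl(0,\frac{8\sigma^2}{M_N''(\beta^*,f)}\Bigr),
$$
*with $M_N''(\beta^*,f)$ given by (6).*

**Remark 1.** If $0<\beta^*<\pi$, the reduced and the ordinary difference agree with probability tending to one. The $O_P$ bound and the limit law then hold for both. If $\beta^*=0$, the reduction is necessary, because the ordinary difference is never negative.

**Remark 2.** Condition (3) covers functions of bounded variation on $[-1,1]^2$ in the sense of Hardy–Krause or of Arzelà. Such a function is a difference of two bounded functions that are nondecreasing in each variable [cf. Adams and Clarkson (1934)]. For these, the oscillations telescope along each diagonal of pixels.

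We use (3) only to obtain the conclusion of Lemma 2(a) below. That conclusion, and hence Theorem 2, also holds for bounded $f$ whose variations along horizontal and vertical chords are uniformly bounded. To see this, apply the one-dimensional bound $|\Delta\sum_i\psi(x_i)-\int\psi|\le\Delta\,\mathrm{TV}(\psi)$ in each variable in turn.

A definition that ignores null sets cannot suffice, since along a sequence of grids the data involve only countably many values of $f$.

## 4. Conclusions

To first order, the estimated axis depends on the data only through the component of the reconstruction error along $h=\partial f_N/\partial\theta$. This is the direction in which $f_N$ moves when it is rotated. The observation reduces the limit theorem to one weighted sum of the errors and one Riemann sum, and it explains the variance, which by (6) equals $\sigma^2/\|h\|^2$.

It also makes explicit the offset mentioned in Remark 2 of BHP. By expansion (10) below, for any image of bounded variation the limit law of Theorem 3 holds if and only if the Riemann sums of $fh$ over $D$ have error $o(\Delta)$. A statement such as Lemma 2(b) is therefore implicit in every proof of the theorem.

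## Appendix: Technical details

### A.1. Identification of the axis

**Proof of Theorem 1.** Let $B_N$ be the set of zeros of $M_N(\cdot,f)$ in $[0,\pi)$. It consists of the $\beta$ for which $f-\tau_\beta f$ is orthogonal to $\mathcal P_N$. Hence the $B_N$ decrease, and their intersection is $\{\beta^*\}$. In particular, some $M_N(\cdot,f)$ is a nonzero trigonometric polynomial, so some $B_N$ is finite. A decreasing sequence of finite sets is eventually equal to its intersection. ∎

### A.2. Perturbation of the axis

**Lemma 1.** *Let $g\in\mathcal P_N$ have exactly one axis of symmetry $\beta^*$, and let $h=g'$. There is a constant $C$, depending only on $g$ and $N$, with the following property. If $\xi\in\mathcal P_N$ and $u=g+\xi$, and if $b=\beta^*+t$ with $|t|\le\pi/2$ minimizes $\|u-\tau_\beta u\|$ over $\beta\in\mathbb R$, then*
$$
|t|\le C\|\xi\|\qquad\text{and}\qquad\Bigl|\,t+\frac{\langle\xi,h\rangle}{\|h\|^2}\Bigr|\le C\|\xi\|^2 .
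$$

**Proof.** Write $\tau=\tau_{\beta^*}$. As in Section 3.1, $h\ne0$ and $\tau h=-h$. All $O$-terms in this proof are bounds in norm, with constants depending only on $g$ and $N$. Since $\mathcal P_N$ has finite dimension, $\xi'=O(\|\xi\|)$. Thus (4) and Taylor's formula give, for all real $s$,
$$
g-\tau_{\beta^*+s}\,g=2sh+O(s^2),\qquad \tau_{\beta^*+s}\,\xi=\tau\xi+O(|s|\,\|\xi\|). \tag{7}
$$

The function $\|g-\tau_{\beta^*+s}\,g\|/|s|$, given the value $2\|h\|$ at $s=0$, is therefore continuous on $[-\pi/2,\pi/2]$. It has no zero there, because the axis is unique. Let $c>0$ be its minimum. Since $b$ is a minimizer,
$$
\|u-\tau_bu\|\le\|u-\tau u\|=\|\xi-\tau\xi\|\le2\|\xi\|. \tag{8}
$$
The first assertion follows from
$$
c|t|\le\|g-\tau_bg\|\le\|u-\tau_bu\|+2\|\xi\|\le4\|\xi\|.
$$

Inserting this bound in (7), we get $u-\tau_bu=2th+\xi-\tau\xi+O(\|\xi\|^2)$. The derivative (5) vanishes at $b$, and $u'=h+O(\|\xi\|)$. Using (8), and then $\langle\tau\xi,h\rangle=\langle\xi,\tau h\rangle=-\langle\xi,h\rangle$, we find
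$$
\begin{aligned}
0=\langle u-\tau_bu,u'\rangle&=\langle u-\tau_bu,h\rangle+O(\|\xi\|^2)\\
&=2t\|h\|^2+2\langle\xi,h\rangle+O(\|\xi\|^2).
\end{aligned}
$$
This is the second assertion. ∎

### A.3. Riemann sums over the disc

For a function $F$ on $D$, extended by zero to the plane, put
$$
Q_\Delta(F)=\Delta^2\sum_zF(z)-\int F,
$$
where the sum runs over the grid.

**Lemma 2.** (a) *If $F=f\phi$, where $f$ has bounded variation and $\phi$ is a real polynomial, then $Q_\Delta(F)=O(\Delta)$.*

(b) *If $F$ is real and Lipschitz continuous on $D$, then $Q_\Delta(F)=o(\Delta)$.*

**Proof.** (a) We have $|Q_\Delta(F)|\le\Delta^2\sum_z\operatorname{osc}(F,\Pi_z)$. The pixels that meet the unit circle lie in an annulus of area $O(\Delta)$. There are thus $O(\Delta^{-1})$ of them, and on each the oscillation is at most $2\sup|F|$. On each of the $O(\Delta^{-2})$ pixels inside $D$,
$$
\operatorname{osc}(F,\Pi_z)\le\sup_D|\phi|\,\operatorname{osc}(f,\Pi_z)+O(\Delta).
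$$
The remaining pixels contribute nothing, so (3) gives the claim.

(b) By treating positive and negative parts separately, we may assume $F\ge0$. For $R\ge1$ and $v\in\mathbb R^2$ put
$$
S_R(v)=\sum_{j\in\mathbb Z^2}F\Bigl(\frac{j+v}{R}\Bigr),\qquad T_R(v)=\frac{S_R(v)}{R}-R\int F .
$$
On the grid $\Delta(\mathbb Z^2+v)$ we have $Q_\Delta(F)=\Delta T_{1/\Delta}(v)$. It therefore suffices to show that $T_R(v)\to0$ as $R\to\infty$, for each $v$. Below, $C$ denotes constants depending only on $F$. The argument for (a) applies to every shifted grid and gives $|T_R(v)|\le C$.

*Step 1: local averages of $T_R$ tend to zero.* The function $T_R$ is $\mathbb Z^2$-periodic with mean zero. Unfolding the sum shows that its Fourier coefficient at $k\in\mathbb Z^2\setminus\{0\}$ is
$$
R\int_D F(x)e^{-2\pi iRk\cdot x}\,dx=R\int_{-1}^1\Phi(s)e^{-2\pi iR|k|s}\,ds .
$$
Here $\Phi(s)$ is the integral of $F$ over a chord perpendicular to $k$. In orthonormal coordinates with first axis along $k$,
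$$
\Phi(s)=a(s)\int_{-1}^1F\bigl(s,a(s)y\bigr)\,dy,\qquad a(s)=\sqrt{1-s^2}.
$$
Thus $\Phi(\pm1)=0$ and $|\Phi(s)-\Phi(\tilde s)|\le C(|s-\tilde s|+|a(s)-a(\tilde s)|)$. Since $a$ is absolutely continuous, so is $\Phi$. Integration by parts turns the coefficient into
$$
\frac1{2\pi i|k|}\int_{-1}^1\frac{d\Phi}{ds}\,e^{-2\pi iR|k|s}\,ds,
$$
which tends to zero by the Riemann–Lebesgue lemma. The $T_R$ are uniformly bounded, and trigonometric polynomials are dense in $L_1(\mathbb R^2/\mathbb Z^2)$. Hence $\int_BT_R(w)\,dw\to0$ for every fixed disc $B$ of radius less than $\frac12$.

*Step 2: from averages to values.* Let $0<\eta<\frac12$ and $|w-v|\le\eta$. If $x=(j+v)/R$ lies in $D$, then so does $\tilde x=(j+w)/(R+\eta)$, and
$$
|\tilde x-x|=\frac{|w-v-\eta x|}{R+\eta}\le\frac{2\eta}R .
$$
There are at most $CR^2$ such $j$, and the other terms of $S_{R+\eta}(w)$ are nonnegative. The Lipschitz property therefore gives $S_R(v)\le S_{R+\eta}(w)+C\eta R$. Since $S_{R+\eta}(w)\le CR^2$, it follows that $T_R(v)\le T_{R+\eta}(w)+C\eta$. Exchanging $v$ and $w$ and replacing $R$ by $R-\eta$ gives a matching lower bound. Thus, for $R\ge2$,
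$$
T_{R-\eta}(w)-C\eta\le T_R(v)\le T_{R+\eta}(w)+C\eta .
$$
Average over the disc $|w-v|\le\eta$ and apply Step 1. This yields $\limsup_{R\to\infty}|T_R(v)|\le C\eta$, and $\eta$ is arbitrary. ∎

### A.4. Rate of convergence and asymptotic normality

**Proof of Theorem 2.** Put $\xi=\hat f-f_N$. For fixed $\phi\in\mathcal P_N$ we have $\langle f_N,\phi\rangle=\int_Df\phi$, so (1) and (2) give
$$
\langle\xi,\phi\rangle=\Delta W_\Delta(\phi)+Q_\Delta(f\phi)+O(\Delta^2),\qquad W_\Delta(\phi)=\Delta\sum_{z\in D}\phi_z\epsilon_z, \tag{9}
$$
with a nonrandom remainder. The variable $W_\Delta(\phi)$ has mean zero and variance $\sigma^2\Delta^2\sum_{z\in D}\phi_z^2\to\sigma^2\|\phi\|^2$. By Lemma 2(a), $E\langle\xi,\phi\rangle^2=O(\Delta^2)$. Summing over an orthonormal basis of $\mathcal P_N$ gives $E\|\xi\|^2=O(\Delta^2)$. The first assertion of Lemma 1, with $g=f_N$, completes the proof. ∎

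**Proof of Theorem 3.** For any $f$ as in Theorem 2 we have just seen that $\|\xi\|^2=O_P(\Delta^2)$. The second assertion of Lemma 1, together with (9) for $\phi=h$, gives
$$
\Delta^{-1}(\hat\beta-\beta^*)=-\frac{W_\Delta(h)+\Delta^{-1}Q_\Delta(fh)}{\|h\|^2}+O_P(\Delta). \tag{10}
$$
If $f$ is Lipschitz continuous on $D$, then so is $fh$, and $\Delta^{-1}Q_\Delta(fh)\to0$ by Lemma 2(b).

The summands of $W_\Delta(h)$ are independent and centered, and their total variance tends to $\sigma^2\|h\|^2$. Let $H$ bound $|h_z|$ for all $z\in D$ and $\Delta\le1$. For every $\eta>0$,
$$
\sum_{z\in D}E\bigl[(\Delta h_z\epsilon_z)^2;\ |\Delta h_z\epsilon_z|>\eta\bigr]
\le\Bigl(\Delta^2\sum_{z\in D}h_z^2\Bigr)\,E\Bigl[\epsilon^2;\ |\epsilon|>\frac{\eta}{H\Delta}\Bigr]\to0 ,
$$
where $\epsilon$ has the law of the noise. This is Lindeberg's condition, so $W_\Delta(h)$ converges in law to $\mathcal N(0,\sigma^2\|h\|^2)$. By (10) and Slutsky's lemma, $\Delta^{-1}(\hat\beta-\beta^*)$ converges in law to $\mathcal N(0,\sigma^2/\|h\|^2)$. By (6), this variance equals $8\sigma^2/M_N''(\beta^*,f)$. ∎

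## References

Adams, C. R. and Clarkson, J. A. (1934). Properties of functions $f(x,y)$ of bounded variation. *Trans. Amer. Math. Soc.* **36** 711–730.

Bhatia, A. B. and Wolf, E. (1954). On the circle polynomials of Zernike and related orthogonal sets. *Proc. Cambridge Philos. Soc.* **50** 40–48.

Bissantz, N., Holzmann, H. and Pawlak, M. (2009). Testing for image symmetries—with application to confocal microscopy. *IEEE Trans. Inform. Theory* **55** 1841–1855.

Bissantz, N., Holzmann, H. and Pawlak, M. (2010a). Improving PSF calibration in confocal microscopic imaging—estimating and exploiting bilateral symmetry. *Ann. Appl. Stat.* **4** 1871–1891. arXiv:1102.0630.

Bissantz, N., Holzmann, H. and Pawlak, M. (2010b). Estimating bilateral symmetry: Technical details. Supplement to (2010a). DOI: 10.1214/10-AOAS343SUPP.

Brandolini, L. and Travaglini, G. (2019). Fourier analytic techniques for lattice point discrepancy. arXiv:1909.03439.

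Clarkson, J. A. and Adams, C. R. (1933). On definitions of bounded variation for functions of two variables. *Trans. Amer. Math. Soc.* **35** 824–854.

Hlawka, E. (1950). Über Integrale auf konvexen Körpern I. *Monatsh. Math.* **54** 1–36.

Kendall, D. G. (1948). On the number of lattice points inside a random oval. *Quart. J. Math. Oxford Ser.* **19** 1–26.

Pawlak, M. and Liao, S. X. (2002). On the recovery of a function on a circular domain. *IEEE Trans. Inform. Theory* **48** 2736–2753.

Pollard, D. (1980). The minimum distance method of testing. *Metrika* **27** 43–70.

Wolfowitz, J. (1957). The minimum distance method. *Ann. Math. Statist.* **28** 75–88.
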